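\documentclass[11pt]{article}
\usepackage{fullpage,times,amsthm,amsmath,amssymb,natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{problem}[theorem]{Open Problem}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Ncal}{\mathcal{N}}
\newcommand{\Ecal}{\mathcal{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\inner}[1]{\langle #1\rangle}
\newcommand{\norm}[1]{\|#1\|}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\spn}{span}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\vol}{vol}

\title{Random Initialization Hides the Training Data of\\ Two-Layer ReLU Networks up to Quadratic Width}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Attacks that reconstruct training examples from the weights of a neural classifier rely on a very small initialization, on weight decay, or on access to the initial weights. It has been open whether their failure in the absence of all three is inherent. We answer this question for two-layer ReLU networks whose first layer is trained on nearly orthogonal Gaussian inputs in dimension $d$. Up to logarithmic factors, noise-free gradient descent from a standard, undisclosed initialization defeats every reconstruction attack below width $d^2$, while above this width the final weights reveal all the inputs. For networks of any depth with a narrow first layer, we also find the optimal accuracy of an attacker who knows all examples but one, which shows how a smaller initialization or $L_2$ regularization exposes the data.
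\end{abstract}

\section{Introduction}

The weights of a neural network can reveal the examples it was trained on. \citet{haim} recovered training images from the parameters of a classifier, and such attacks are now known for several losses, architectures and threat models. They work under special conditions. \citet{haim} initialize the first layer at a very small scale, \citet{buzaglo} rely on weight decay, and \citet{balle} and \citet{loo} give the attacker the initial weights.

When the initialization is standard and undisclosed, and there is no weight decay, these attacks largely fail. It has been open whether a better attack would succeed. \citet[Appendix C.3.1]{haim} leave better reconstruction in this case to future work. \citet[Section 6.1]{buzaglo} attribute the failure to slow convergence to the stationarity conditions that their attack inverts, which leaves room for attacks of other kinds. \citet{balle} give experimental evidence that reconstruction may be impossible without the initialization. This is a case of a broader question, raised by \citet{hyland}: does the randomness already present in training provide privacy? To our knowledge, earlier guarantees against all reconstruction attacks on trained networks require added noise.

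Our starting point is an observation that \citet{melamed} used to explain adversarial examples. Gradient methods never change the first layer in directions orthogonal to the data, so this part of the trained network is still Gaussian, and it is independent of everything that was learned. We use these frozen weights as a mask. An attacker who does not know the data does not know which directions were frozen, and has to find the few trained directions among them.

In this paper we determine when this can be done. Our main result concerns two-layer ReLU networks of width $m$, whose first layer is trained by gradient descent for polynomial time on up to roughly $\sqrt d$ Gaussian inputs in $\R^d$. Let $\beta$ be the initialization scale, where $\beta=1$ is standard. We show that, up to logarithmic factors, reconstruction has a threshold at
\[
m=\beta^2d^2~.
\]
Below it, the network fits all the labels, yet no attack achieves a constant correlation with a constant fraction of the inputs. This holds even for attacks with unlimited computation that see the weights to infinite precision. Above it, an explicit (though exponential-time) attack recovers every input from the final weights. The impossibility follows from a bound that covers any loss, any number of steps and any slightly smoothed data distribution. Finally, for networks of any depth and activation with a narrow first layer, we find the best accuracy of an attacker who knows all examples but one, and its dependence on the initialization scale and on $L_2$ regularization.

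\section{Related Works}

Several works prove that reconstruction is possible. \citet{loo} do so at infinite width, given both the initial and the final weights. For random features, \citet{iurada} show that $n$ inputs can be recovered once the number of parameters is much larger than $dn$, and \citet{tansley1} give further finite-width guarantees. \citet{smorodinsky} and \citet{shen} recover data from the KKT conditions of margin maximization, for univariate inputs and for polynomial activations respectively. \citet{tansley2} prove identifiability at stationary points of weight decay towards a known reference. In all of these works, the attacker can either subtract the starting point of the trained parameters, or it plays no role in the equations being inverted. Our attack has neither advantage.

On the negative side, \citet{refael} and \citet{tansley2} show that different datasets can satisfy the same stationarity equations. This limits attacks based on those equations, but does not bound what can be inferred from the distribution of the trained weights. Bounds against all attacks follow from differential privacy \citep{balle,guo}, and \citet{ye} study how the initialization affects the privacy of noisy training. We add no noise. Our guarantees concern reconstruction only, and do not protect against membership inference.

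Lemma~\ref{lem:frozen} below, its version with regularization, and the accompanying rotation argument are adapted from \citet{melamed}. A related symmetry was used by \citet{wadia} to study whitening. The frozen weights make the trained layer a hidden-direction distribution, and computing pairwise correlations of such distributions is standard in statistical query lower bounds \citep{dks}. Our distributions can be singular, and we handle this by a transversality argument in the spirit of the proof of Marstrand's projection theorem by \citet{kaufman}. \citet{clerico} track the density of gradient descent iterates for smooth losses, which does not cover ReLU networks. The form of Theorem~\ref{thm:leak} resembles the max-information bounds of \citet{dwork}.

\section{Setting}\label{sec:setting}

\paragraph{Notations.} We write $[m]=\{1,\dots,m\}$, and $\Pi_P$ for the orthogonal projection on a subspace $P$. The inputs are the columns of $X=(x_1,\dots,x_n)\in\R^{d\times n}$, and their labels are $y_1,\dots,y_n$. The letter $C$ denotes a universal constant that may change between occurrences.

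\subsection{Architecture and Training}

The first layer is a matrix $W\in\R^{m\times d}$ with rows $w_i$. Its initial value $W_0$ has independent $\Ncal(0,\beta^2)$ entries. We scale inputs to have norm about $1$, so $\beta=1$ corresponds to the standard variance $1/d$ on inputs of norm $\sqrt d$. All other randomness in training, such as the mini-batches and the initialization of later layers, is called the \emph{coins}. The data, the coins and $W_0$ are independent.

\paragraph{General networks.} In Sections~\ref{sec:narrow} and~\ref{sec:scale} the network is $N(x)=F(Wx;\phi)$, with an arbitrary $F$ and further parameters $\phi$. It is trained for $T$ steps of the form
\begin{equation}\label{eq:general}
W_{t+1}=\rho W_t+G_tX^\top~,
\end{equation}
where $G_t\in\R^{m\times n}$ and $\phi_{t+1}$ are measurable functions of $(W_sX,\phi_s)_{s\le t}$, $X^\top X$, the labels and the coins. This includes gradient descent (GD) and stochastic gradient descent (SGD) on all layers, with any loss. With step size $\eta$ and $L_2$ regularization $\lambda$ we have $\rho=1-\eta\lambda$, which we assume lies in $(0,1]$. We set $\beta_T:=\beta\rho^T$.

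\begin{lemma}[Frozen weights, after \citealp{melamed}]\label{lem:frozen}
We have $W_T=\rho^TW_0+A_TX^\top$, where $A_T$ and $\phi_T$ are functions of $W_0X$, $X^\top X$, the labels and the coins. In particular, given the data and the coins, they are independent of $W_0\Pi_{\spn(X)^\perp}$.
\end{lemma}
\begin{proof}
Use induction on $t$, with $W_tX=\rho^tW_0X+A_tX^\top X$ and $A_{t+1}=\rho A_t+G_t$. The restrictions of $W_0$ to orthogonal subspaces are independent.
\end{proof}

\paragraph{Two-layer networks.} In Section~\ref{sec:threshold} we use the architecture of \citet{melamed}, namely $N(x)=\sum_{i=1}^m u_i\sigma(\inner{w_i,x})$ with $\sigma(z)=\max(z,0)$. The $u_i$ are independent and uniform in $\{\pm1/\sqrt m\}$. They are part of the coins and are not trained. Writing $N_t$ for the network at time $t$, the update is
\begin{equation}\label{eq:update}
w_i^{(t+1)}=w_i^{(t)}+u_i\sum_{j=1}^n c_j^{(t)}\,\one[\inner{w_i^{(t)},x_j}>0]\,x_j~,
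\end{equation}
where $c^{(t)}\in\R^n$ is any measurable function of the dataset, the coins and the outputs $(N_s(x_j))_{s\le t,\,j\in[n]}$. GD on the logistic loss $\sum_j\log(1+e^{-y_jN(x_j)})$ is the case $c_j^{(t)}=\eta y_j/(1+e^{y_jN_t(x_j)})$. For fixed data and coins, the proof of Lemma~\ref{lem:frozen} again gives $W_T=W_0+A_TX^\top$, with $A_T$ a function of $W_0X$.

\subsection{Assumptions on the Attacker and the Data}

An \emph{attack} is any measurable function of the final parameters, the labels and the coins. It may depend on the training algorithm and on the data distribution, and its own randomness can be included in the coins. It does not see $W_0$. Reconstruction is only a meaningful task if the inputs are not known in advance, and we model this in two ways.

\paragraph{Rotated data.} Fix a subspace $P$ of dimension $d-\ell$ and a labeled dataset $X^\circ$, both known to the attacker. The inputs are $X=QX^\circ$, where $Q$ is uniform among the orthogonal maps that fix every point of $P$. Let $r$ be the rank of $\Pi_{P^\perp}X^\circ$. If all inputs but one lie in $P$, then $r=1$ and we get the \emph{informed adversary} of \citet{balle}, with an isotropic prior on the part of the target outside $P$. Gaussian inputs with independent labels are a mixture of instances with $P=\{0\}$ and $r\le n$.

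\paragraph{Smoothed data.} The inputs $x_j\sim\Ncal(\bar x_j,\frac{\nu^2}{d}I_d)$ are independent, where the centers $\bar x_j$ are arbitrary and $0<\nu\le1$. The labels are any function of the inputs. Our bound depends on $\nu$ only through $\log(1/\nu)$, so the smoothing can be polynomially small. Gaussian inputs are exactly of this form, with Gaussian centers.

\section{Hiding the Data in a Narrow First Layer}\label{sec:narrow}

We start with first layers that have fewer neurons than inputs have coordinates. Here the frozen weights give protection without any analysis of the training dynamics.

\begin{theorem}\label{thm:narrow}
Suppose that a general network is trained on rotated data, with $m+r\le\ell/2$. Fix $j$ with $x_j\notin P$, and let
\[
v:=\frac{\Pi_{P^\perp}x_j}{\norm{\Pi_{P^\perp}x_j}}~,\qquad \theta:=\frac{\norm{W_Tv}}{\beta_T\sqrt\ell}~.
\]
For every $\epsilon\in(0,1/4)$ and every attack that outputs a unit vector $\hat v$, with probability at least $1-3e^{-\epsilon^2\ell/4}$,
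\[
|\inner{\hat v,v}|\le\frac{\theta}{\sqrt{\theta^2+1-\frac{m+r}{\ell}-\epsilon}}+\epsilon\le 2\theta+\epsilon~.
\]
\end{theorem}

We prove the theorem in Appendix~\ref{app:narrow}, and outline the argument here. By symmetry, the attacker learns nothing about the direction of the part of $v$ that is orthogonal to the rows of $W_T\Pi_{P^\perp}$. Each of these rows has a frozen component of norm about $\beta_T\sqrt\ell$ that is orthogonal to $v$. Their span is therefore almost orthogonal to $v$, unless $\norm{W_Tv}$ is comparable to this norm.

The quantity $\theta$ acts as a signal-to-noise ratio. Since $\norm{W_0v}=O(\beta\sqrt m)$ in probability, it is small unless training moves the first layer a long way:

\begin{corollary}
In Theorem~\ref{thm:narrow}, let $\beta=\rho=1$, $\ell=\Omega(d)$ and $m=o(d)$, and suppose that $\norm{(W_T-W_0)v}=o(\sqrt d)$ in probability. Then $\inner{\hat v,v}\to0$ in probability, for every attack.
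\end{corollary}

The assumption allows every entry of $Wv$ to move by a constant, so it is not limited to lazy training.

\section{A Width Threshold for Reconstruction}\label{sec:threshold}

Once $m\ge d$, the rows of $W_T$ span the whole space, and the previous argument gives nothing. In this section we show that two-layer ReLU networks keep hiding their data far beyond this point, and we find the width at which they stop. The following is our main theorem.

\begin{theorem}\label{thm:main}
For every $b\ge1$ and $\epsilon\in(0,1)$ there are $c_1,C_1>0$ such that the following holds for all large $d$. Let $n\le\sqrt d/\log^2d$, let $x_1,\dots,x_n\sim\Ncal(0,\frac1dI_d)$ be independent, and let the labels $y_j\in\{\pm1\}$ be any function of the inputs. Let $d^{-1/4}\le\beta\le1$ and $m\ge\beta^{-2}\log^4d$. Suppose that a two-layer network is trained by GD on the logistic loss, with $\eta\le1$ and $d^{1/b}\le\eta T\le d^b$. Then it classifies all training points correctly with probability at least $1-C_1/d$, and:
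\begin{enumerate}
\item Suppose that $m\le c_1\beta^2d^2/\log^4d$, and consider any attack that outputs at most $e^{\epsilon^2d/16}$ unit vectors. With probability at least $1-C_1/d$, fewer than $\epsilon n$ inputs $x_j$ satisfy $|\inner{\hat x,x_j}|\ge\epsilon$ for some output $\hat x$.
\item Suppose that $m\ge C_1\beta^2d^2\log^2d$. There is an attack which, with probability at least $1-C_1/d$, outputs at most $2n$ unit vectors such that every $x_j/\norm{x_j}$ is within distance $C_1n\log d/(\beta\sqrt m)=o(1)$ of one of them.
\end{enumerate}
\end{theorem}

At the standard scale, reconstruction thus requires about $d^3$ parameters. Within the stated ranges, this does not depend on the number of examples or on the training time. The secrecy of $W_0$ is essential: for $n=1$, every nonzero row of $W_T-W_0$ is a multiple of $x_1$. We explain the two parts in turn, and prove them in Appendix~\ref{app:threshold}.

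\subsection{Below the Threshold}

The first part follows from a general comparison between the trained network and an untrained one.

\begin{theorem}\label{thm:leak}
Suppose that a two-layer network is trained by \eqref{eq:update} on smoothed data, for any number of steps $T$, with fixed centers and coins. Let $\beta\le1$ and $\kappa,\tau\ge1$, and assume that
\[
q:=\lceil24\kappa\tau\sqrt m/\beta\rceil\le\min\{m,\,d-2n\}~.
\]
Let $\Ecal$ be the event that for all $j\in[n]$,
\[
\tfrac12\le\norm{x_j}\le2~,\qquad\sum_{j'=1}^n|\inner{x_j,x_{j'}}|\le\kappa~,\qquad\sum_{t<T}|c_j^{(t)}|\le\tau~.
\]
Then for every Borel set $B\subseteq\R^{m\times d}$,
\[
\Pr[W_T\in B,\ \Ecal]\le(md/\nu)^{Cnq}\sqrt{\Pr[W_0\in B]}+2ne^{-q/2}~.
\]
\end{theorem}

To use the theorem, take $B$ to be the set of weights on which an attack finds the centers. Then $\Pr[W_0\in B]$ is the success probability of a blind guess, which on average over Gaussian centers is $e^{-\Omega(nd)}$. For the logistic loss we show that one can take $\kappa=2$ and $\tau=O(\log d)$. Hence the attack fails as long as $\sqrt m/\beta$ is smaller than $d$ by logarithmic factors.

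The intuition for the proof is as follows. By Lemma~\ref{lem:frozen}, the trained layer differs from a fresh Gaussian matrix only through the $m\times n$ matrix $W_TX$. In each column of this matrix, fewer than $q$ entries ever change sign. Apart from their signs, the algorithm sees the remaining entries only through one weighted sum, and it only translates them. So $W_T$ resembles a Gaussian matrix subject to $q$ piecewise linear equations per example. These equations may hold exactly, in which case $W_T$ has no density given the data. However, each input has $d>q$ degrees of freedom, and we show that averaging over the inputs produces a density with a controlled second moment.

\subsection{Above the Threshold}\label{sec:attack}

The attack exploits the kink of the ReLU. Among the neurons with $\sign(u_i)=y_j$, the example $x_j$ pushes the active ones away from the hyperplane $x_j^\perp$, and does not move the inactive ones. This leaves a nearly empty slab next to the hyperplane. For a unit vector $v$ and $s\in\{\pm1\}$, let
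\[
Z_s(v):=\big|\{i:\ \sign(u_i)=s,\ 1\le\sqrt m\,\inner{w_i^{(T)},v}\le2\}\big|~.
\]
In an untrained network this count is about $0.2\sqrt m/\beta$. We call $v$ \emph{flagged} if $\min_sZ_s(v)\le\sqrt m/(100\beta)$. The attack outputs a maximal set of flagged vectors with pairwise distances at least $1/2$. When $\sqrt m/\beta\gg d\log d$, the counts are large enough to be controlled in all directions at once, and only directions near the inputs are flagged.

\section{The Effects of the Initialization Scale and Regularization on Reconstruction}\label{sec:scale}

\citet{melamed} showed that the input gradient orthogonal to the data scales with $\beta_T$, and proposed to improve robustness by decreasing $\beta$ or by adding regularization. We now show that both changes weaken the mask. For the informed adversary, a simple spectral attack matches Theorem~\ref{thm:narrow}.

\begin{theorem}\label{thm:spectral}
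In the setting of Theorem~\ref{thm:narrow}, let $r=1$ and let $\hat v$ be a top right singular vector of $W_T\Pi_{P^\perp}$. With probability at least $1-2e^{-\epsilon^2\ell/2}$,
\[
\inner{\hat v,v}^2\ge\frac{\theta^2}{1+\theta^2}-C\big(\sqrt{m/\ell}+\epsilon\big)~.
\]
\end{theorem}

The proof is in Appendix~\ref{app:scale}. Taking $\epsilon=\ell^{-1/4}$ in both theorems gives the optimal accuracy.

\begin{corollary}\label{cor:optimal}
Let $r=1$ and $m=o(\ell)$. For any general network, the best squared correlation with $v$ that an attack can achieve is, up to an error that vanishes in probability,
\[
\frac{\norm{W_Tv}^2}{\norm{W_Tv}^2+\beta^2(1-\eta\lambda)^{2T}\ell}~.
\]
\end{corollary}

\subsection{Small Initialization Variance}

Without regularization, the informed adversary passes from failure to success as $\beta$ drops below $\norm{W_Tv}/\sqrt\ell$. For wide two-layer networks, Theorem~\ref{thm:main} shows that decreasing the scale to $\beta$ multiplies the critical width by $\beta^2$. Both results agree with the role of small initialization in the experiments of \citet{haim}.

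\subsection{$L_2$ Regularization}

Regularization shrinks the mask exponentially fast. If $\norm{W_Tv}$ stays of constant order, $\beta=1$ and $\eta\lambda\le1/2$, the transition in Corollary~\ref{cor:optimal} occurs after $\Theta(\log\ell/(\eta\lambda))$ steps, whether or not training is near a stationary point. Theorem~\ref{thm:leak} also extends to regularized training. Indeed, $W_t/\rho^t$ follows \eqref{eq:update} with coefficients $c^{(t)}/\rho^{t+1}$, so the theorem holds with $\beta_T$ in place of $\beta$ and $\rho^TW_0$ in place of $W_0$.

\section{Conclusions and Future Work}

We have shown that the untrained part of the first layer protects the training data against every reconstruction attack. For two-layer ReLU networks on Gaussian inputs, the protection lasts until width $\beta^2d^2$, up to logarithmic factors, and no further. For narrow first layers we found the optimal accuracy of the informed adversary in any architecture.

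Our sharp threshold assumes a fixed second layer and at most about $\sqrt d$ examples. Theorem~\ref{thm:leak} applies to larger and more correlated datasets, but it degrades with $\kappa$, and we do not know whether this loss is necessary. Wide networks in which all layers are trained are another direction. Finally, our attack searches over the whole sphere, which raises a computational question.

\begin{problem}
In the setting of Theorem~\ref{thm:main} with $\beta=1$, is there a polynomial width at which the inputs can be reconstructed from $W_T$ in polynomial time?
\end{problem}

\appendix

\section{Concentration Bounds}

Besides the inequalities of Hoeffding and Bernstein, we use the following standard facts.
\begin{enumerate}
\item[(F1)] If $Y\sim\chi^2_p$, then $\Pr[Y\le p-2\sqrt{pt}]\le e^{-t}$ and $\Pr[Y\ge4p]\le e^{-p/2}$ \citep[Lemma 1]{lm}.
\item[(F2)] If $z$ is uniform on the unit sphere of $\R^p$ and $\norm a\le1$, then $\Pr[|\inner{z,a}|\ge\epsilon]\le2e^{-p\epsilon^2/2}$.
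\item[(F3)] For $m\le p$, the singular values of a standard Gaussian $m\times p$ matrix are all within $\sqrt m+t$ of $\sqrt p$, with probability at least $1-2e^{-t^2/2}$ \citep{ds}.
\item[(F4)] If $Y$ is binomial and $t\ge6\E Y$, then $\Pr[Y\ge t]\le2^{-t}$.
\item[(F5)] Consider $m$ i.i.d.\ samples and a class of sets of VC dimension $D$. With probability at least $1-\delta$, every set $E$ in the class contains at least $\frac m2\Pr[E]-2D\log(2m+1)-2\log(4/\delta)$ samples. This follows from the relative deviation bound \citep[Theorem 5.1]{bbl}, Sauer's lemma and the AM--GM inequality.
\end{enumerate}

\section{Proofs from Section~\ref{sec:narrow}}\label{app:narrow}

\begin{proof}[Proof of Theorem~\ref{thm:narrow}]
Let $\hat W:=W_T\Pi_{P^\perp}$, and let $V\subseteq P^\perp$ be its row space. We treat $v-\Pi_Vv$ and $\Pi_Vv$ separately.

The matrix $W_0^\circ:=W_0Q$ is independent of $Q$, by rotation invariance. We have $W_0X=W_0^\circ X^\circ$ and $X^\top X=X^{\circ\top}X^\circ$. So Lemma~\ref{lem:frozen} gives $W_T=W_T^\circ Q^\top$, where $W_T^\circ$ and $\phi_T$ are functions of $W_0^\circ$ and the coins. Condition on $W_0^\circ$, on the coins, and on the restriction of $Q$ to the row space of $W_T^\circ\Pi_{P^\perp}$. This determines $V$ and everything the attacker sees. On the complement of that row space in $P^\perp$, the map $Q$ is still a uniformly random isometry onto $P^\perp\cap V^\perp$. Hence $v-\Pi_Vv$ is uniform on a sphere of radius at most $1$, in a space of dimension at least $\ell-m\ge\ell/2$. By (F2), with probability at least $1-2e^{-\epsilon^2\ell/4}$,
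\begin{equation}\label{eq:split}
|\inner{\hat v,v}|\le\norm{\Pi_Vv}+\epsilon~.
\end{equation}

Now condition instead on $Q$ and the coins. The subspace $K:=(P+\spn(X))^\perp$ has dimension $\ell-r$, lies in $P^\perp$, and is orthogonal to $v$. By Lemma~\ref{lem:frozen}, the restriction of $W_T$ to $K$ is $\beta_TZ$ in an orthonormal basis of $K$, where $Z$ is a standard Gaussian $m\times(\ell-r)$ matrix. The vector $g:=W_Tv$ depends only on the restriction of $W_0$ to $K^\perp$, so it is independent of $Z$. Moreover,
\begin{equation}\label{eq:gram}
\hat W\hat W^\top\succeq gg^\top+\beta_T^2ZZ^\top~,\qquad\text{with equality if }r=1~.
\end{equation}
If $g=0$ then $\Pi_Vv=0$. Otherwise, let $Y:=\norm g^2/(g^\top(ZZ^\top)^{-1}g)$. After rotating $g$ to the first coordinate axis, $Y$ is the squared distance of the first row of $Z$ from the span of the other rows. Thus $Y\sim\chi^2_{\ell-r-m+1}$. By \eqref{eq:gram} and the Sherman--Morrison formula,
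\[
\norm{\Pi_Vv}^2=g^\top(\hat W\hat W^\top)^{-1}g\le\frac{\norm g^2}{\norm g^2+\beta_T^2Y}=\frac{\theta^2}{\theta^2+Y/\ell}~.
\]
By (F1), we have $Y/\ell\ge1-\frac{m+r}\ell-\epsilon\ge\frac14$ with probability at least $1-e^{-\epsilon^2\ell/4}$. Together with \eqref{eq:split}, this proves the theorem.
\end{proof}

\section{Proofs from Section~\ref{sec:threshold}}\label{app:threshold}

\subsection{Proof of Theorem~\ref{thm:leak}}

We need two anti-concentration lemmas. The map in the first one need not be continuous.

\begin{lemma}\label{lem:smallball}
Let $J$ hyperplanes cut $\R^D$ into open cells. Suppose that $\Psi:\R^D\to\R^p$ is affine on each cell, with a linear part $M$ that satisfies $\det(MM^\top)\ge\Delta^2>0$. Then for $g\sim\Ncal(0,I_D)$ and every Borel set $K\subseteq\R^p$,
\[
\Pr[\Psi(g)\in K]\le D^{3p/2}(J+1)^p\vol(K)/\Delta~.
\]
\end{lemma}
\begin{proof}
By the Cauchy--Binet formula, we can assign to each cell a set $I$ of $p$ coordinates with $|\det M_I|\ge\Delta D^{-p/2}$. Fix $I$ and condition on the coordinates outside $I$. The resulting $p$-dimensional affine subspace meets at most $\sum_{i\le p}\binom Ji\le(J+1)^p$ cells. In each such cell that was assigned $I$, the preimage of $K$ has $p$-dimensional volume at most $D^{p/2}\vol(K)/\Delta$. The conditional Gaussian density is at most $1$. Now sum over the cells and over the at most $D^p$ choices of $I$.
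\end{proof}

\begin{lemma}\label{lem:dist}
Let $x\sim\Ncal(\bar x,\frac{\nu^2}dI_d)$, and let $\delta$ be its distance from a fixed subspace of dimension at most $d-q-1$. Then $\E[\delta^{-q}]\le(q+1)(\sqrt d/\nu)^q$.
\end{lemma}
\begin{proof}
Take $q+1$ orthonormal directions that are orthogonal to the subspace. If $\delta\le t\nu/\sqrt d$, then the $q+1$ independent coordinates of $x$ in these directions all have magnitude at most $t\nu/\sqrt d$. This has probability at most $t^{q+1}$. Hence $\E[(\delta\sqrt d/\nu)^{-q}]\le1+\int_1^\infty s^{-(q+1)/q}\,ds=q+1$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:leak}]
The matrices $W_t/\beta$ follow \eqref{eq:update} with coefficients $c^{(t)}/\beta$. Replacing $\tau$ by $\tau/\beta$, we may assume that $\beta=1$. Let $\gamma$ be the law of $W_0$, and set
\[
k:=nq~,\qquad R:=\kappa\tau/\sqrt m~,\qquad\Gamma:=X^\top X~,\qquad H_t:=W_tX~.
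\]
Note that $q\le m$ implies $\tau\le\sqrt m$. On $\Ecal$ we have $W_t=W_0+A_tX^\top$, where the entries of $A_t$ have magnitude at most $\tau/\sqrt m$. So the entries of $H_t-H_0=A_t\Gamma$ have magnitude at most $R$.

Let $\Ecal'$ be the event that $\Ecal$ holds, and that each column of $H_0$ has norm at most $4\sqrt m$ and at most $q-1$ entries in $[-2R,2R]$. If $\frac12\le\norm{x_j}\le2$, the expected number of such entries in column $j$ is at most $4Rm\le q/6$. By (F1) and (F4),
\begin{equation}\label{eq:bad}
\Pr[\Ecal\setminus\Ecal']\le n(e^{-m/2}+2^{-q})\le2ne^{-q/2}~.
\end{equation}
In Steps 1--3 we fix an $X$ of rank $n$ that satisfies the first two conditions of $\Ecal$. The event $\Ecal'$ is then determined by $H_0$.

\paragraph{Step 1: training depends on $k$ linear measurements.}
A \emph{type} is a pair $(U,S)$. Here $U=(U_1,\dots,U_n)$ consists of subsets of $[m]$ of size $q-1$, and $S$ specifies a bit $S_{ij}$ for each $j$ and each $i\notin U_j$. For a matrix $H$, let $S_U(H)$ consist of the bits $\one[H_{ij}>0]$ at these positions.

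Given a type, let $\Omega_j\subset\R^m$ consist of the standard basis vectors $e_i$ for $i\in U_j$, together with the normalization of $\sum_{i\notin U_j}u_iS_{ij}e_i$. If this sum is zero, we use instead $e_i$ for the least $i\notin U_j$. So $\Omega_j$ is an orthonormal set of size $q$, and the linear map
\[
L_{U,S}:\R^{m\times n}\to\R^k~,\qquad L_{U,S}H:=\big(\inner{\omega,He_j}\big)_{j\in[n],\,\omega\in\Omega_j}
\]
has orthonormal rows.

The type of $H_0$ is defined by letting $U_j$ index the $q-1$ entries of smallest magnitude in column $j$, and $S=S_U(H_0)$. On $\Ecal'$, all other entries have magnitude above $2R$, and so they never change sign. Writing $D_t:=H_t-H_0$, we get
\[
N_t(x_j)=\sum_{i\notin U_j}u_iS_{ij}(H_0)_{ij}+\sum_{i\notin U_j}u_iS_{ij}(D_t)_{ij}+\sum_{i\in U_j}u_i\,\sigma\big((H_0+D_t)_{ij}\big)~.
\]
These outputs, and all the indicators in \eqref{eq:update}, are determined by the type, by $D_t$ and by $L_{U,S}H_0$. By induction on $t$, there are functions $D_{U,S}:\R^k\to\R^{m\times n}$, jointly measurable in their argument and in $X$, such that on $\Ecal'$,
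\begin{equation}\label{eq:translate}
H_T=H_0+D_{U,S}(L_{U,S}H_0)~.
\end{equation}

\paragraph{Step 2: a density bound for the pre-activations.}
Since $H_T$ may have no density, we perturb it by an amount that will later tend to zero. Let $0<\alpha\le\tau/\sqrt{mk}$ and $\alpha_X:=\alpha\lambda_{\min}(\Gamma)$, and let $\zeta$ be an independent uniform point in $[0,1]^k$. With $L=L_{U,S}$ for the type of $H_0$, define
\[
\tilde A:=A_T+\alpha_X(L^\top\zeta)\Gamma^{-1}~,\qquad\tilde W:=W_0+\tilde AX^\top~,\qquad\tilde H:=\tilde WX=H_T+\alpha_XL^\top\zeta~.
\]
Since $\norm{\tilde A-A_T}_F\le\alpha\sqrt k$, on $\Ecal'$ the entries of $\tilde A$ have magnitude at most $2\tau/\sqrt m$. This has two consequences. First, the entries of $\tilde H-H_0=\tilde A\Gamma$ have magnitude at most $2R$, so $S_U(\tilde H)=S$. Second, the density $p(H)\propto\exp(-\frac12\tr(H\Gamma^{-1}H^\top))$ of $H_0$ satisfies
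\[
\log\frac{p(H_0)}{p(\tilde H)}=\inner{H_0,\tilde A}+\tfrac12\tr(\tilde A\Gamma\tilde A^\top)\le8n\tau\sqrt m+2n\kappa\tau^2\le k~.
\]

Fix a type and write $H_0=h+L^\top\xi$ with $h\in\ker L$. On $\Ecal'$ we have $\xi\in\Xi:=[-4\sqrt m,4\sqrt m]^k$, and by \eqref{eq:translate},
\[
\tilde H=h+L^\top(\xi+\alpha_X\zeta)+D_{U,S}(\xi)~.
\]
For fixed $\xi$, the right-hand side is an injective affine function of $(h,\zeta)$ with Jacobian $\alpha_X^k$. Its image is the set of $H$ with $LH-\xi-LD_{U,S}(\xi)\in[0,\alpha_X]^k$. Accordingly, define
\[
\Psi_{X,U,\xi}(H):=L_{U,S}H-\xi-L_{U,S}D_{U,S}(\xi)~,\qquad\text{where }S=S_U(H)~.
\]
We now use $p(H_0)\le e^kp(\tilde H)$ and $S_U(\tilde H)=S$, change variables from $(h,\zeta)$ to $\tilde H$ for each $\xi$, and sum over the types. For every Borel set $B'\subseteq\R^{m\times n}$ this gives $\Pr[\tilde H\in B',\,\Ecal'\mid X]\le\int_{B'}f_X(H)p(H)\,dH$, where
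\begin{equation}\label{eq:density}
f_X(H):=e^k\alpha_X^{-k}\sum_U\int_\Xi\one\big[\Psi_{X,U,\xi}(H)\in[0,\alpha_X]^k\big]\,d\xi~.
\end{equation}
There is no sum over $S$, because $U$ and $H$ determine it.

\paragraph{Step 3: adding the frozen weights.}
We have
\[
\tilde W=\tilde H\Gamma^{-1}X^\top+W_0\Pi_{\spn(X)^\perp}~.
\]
The second term is independent of $(H_0,\zeta)$, and hence of $\tilde H$ and $\Ecal'$. A matrix $W\sim\gamma$ has the same decomposition, with $WX\sim p$ in place of $\tilde H$. Therefore
\[
\Pr[\tilde W\in B,\ \Ecal'\mid X]\le\int_Bf_X(WX)\,d\gamma(W)~.
\]
Set $f_X:=0$ for the $X$ that we excluded, and note that $X$ has rank $n$ almost surely. Let $X'$ be an independent copy of $X$. Averaging over $X$ and applying the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:cs}
\Pr[\tilde W\in B,\ \Ecal']^2\le\gamma(B)\cdot\E_{X,X'}\int f_X(WX)f_{X'}(WX')\,d\gamma(W)~.
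\end{equation}

\paragraph{Step 4: the second moment.}
Denote the columns of $X'$ by $x_{n+1},\dots,x_{2n}$. For $j\in[2n]$, let $x_j^\ast$ be the component of $x_j$ orthogonal to $x_1,\dots,x_{j-1}$, and let $\delta_j:=\norm{x_j^\ast}$, which is almost surely positive. Fix $U,\xi,U',\xi'$ and consider the map
\[
W\mapsto\big(\Psi_{X,U,\xi}(WX),\ \Psi_{X',U',\xi'}(WX')\big)\in\R^{2k}~.
\]
It is affine on each cell cut out by the $2mn$ hyperplanes $\inner{w_i,x_j}=0$. On a cell, the rows of its linear part $M$ are the matrices $\omega x_j^\top$, for $j\in[2n]$ and $\omega$ in an orthonormal set $\Omega_j$ of size $q$.

Order these rows by $j$. The matrix $\omega x_j^{\ast\top}/\delta_j$ has unit norm, is orthogonal to all rows that precede $\omega x_j^\top$, and has inner product $\delta_j$ with $\omega x_j^\top$. So this row has distance at least $\delta_j$ from the span of the preceding ones. It follows that $\det(MM^\top)^{1/2}\ge\prod_{j=1}^{2n}\delta_j^q$ on every cell.

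Apply Lemma~\ref{lem:smallball} with $K=[0,\alpha_X]^k\times[0,\alpha_{X'}]^k$. Its volume cancels the factors $\alpha_X^{-k}\alpha_{X'}^{-k}$ from \eqref{eq:density}. There are at most $m^k$ choices of $U$, and $\vol(\Xi)=(8\sqrt m)^k$. Hence
\[
\int f_X(WX)f_{X'}(WX')\,d\gamma(W)\le(8em^{3/2})^{2k}(md)^{3k}(2mn+1)^{2k}\prod_{j=1}^{2n}\delta_j^{-q}~.
\]
Since $2n-1\le d-q-1$, we can apply Lemma~\ref{lem:dist} to $x_{2n},\dots,x_1$ in turn, and get
\[
\E\prod_{j=1}^{2n}\delta_j^{-q}\le(q+1)^{2n}(\sqrt d/\nu)^{2k}~.
\]
Substituting into \eqref{eq:cs} gives $\Pr[\tilde W\in B,\,\Ecal']\le(md/\nu)^{Ck}\sqrt{\gamma(B)}$, uniformly in $\alpha$.

As $\alpha\to0$ we have $\tilde W\to W_T$. By Fatou's lemma the same bound holds for $W_T$ when $B$ is open, and by outer regularity of $\gamma$ it holds for all Borel sets. Adding \eqref{eq:bad} completes the proof.
\end{proof}

\subsection{The Dynamics under the Logistic Loss}

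For the rest of this appendix we work in the setting of Theorem~\ref{thm:main}, with $d$ sufficiently large. Define
\[
\tau:=6b\log d~,\qquad s_i:=\sign(u_i)~,\qquad z_{ij}(t):=\sqrt m\,\inner{w_i^{(t)},x_j}~,
\]
\[
\Lambda_j(t):=\sum_{t'<t}|c_j^{(t')}|~,\qquad a_{ij}(t):=\sum_{t'<t}|c_j^{(t')}|\,\one[z_{ij}(t')>0]\in[0,\Lambda_j(t)]~.
\]
With probability $1-O(1/d)$, the following hold for all $j\in[n]$:
\begin{enumerate}
\item[(a)] $\sum_{j'}\big|\inner{x_j,x_{j'}}-\one[j=j']\big|\le\chi:=C\log^{-3/2}d$.
\item[(b)] $|N_0(x_j)|\le M:=C\sqrt{\log d}$.
\item[(c)] For each $s\in\{\pm1\}$, at least $m/5$ neurons have $s_i=s$ and $z_{ij}(0)>1$.
\end{enumerate}
Indeed, each term in (a) is at most $C\sqrt{\log d/d}$ by Bernstein's inequality. For (b), we have $\norm{W_0x_j}\le4\sqrt m$ by (F1), and we apply Hoeffding's inequality to the signs $s_i$. For (c), each neuron qualifies with probability $\frac14-o(1)$, because $\beta\sqrt m\ge\log^2d$, and we apply Hoeffding's inequality with $m\ge\log^4d$. Note that $\chi\tau=o(1)$.

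\begin{lemma}\label{lem:dynamics}
Assume (a)--(c). Then for all $j$ we have $\frac1{2b}\log d\le\Lambda_j(T)\le\tau$ and $y_jN_T(x_j)>0$. Moreover, for all $i,j$ and $t\le T$,
\begin{equation}\label{eq:z}
|z_{ij}(t)-z_{ij}(0)-s_iy_ja_{ij}(t)|\le\chi\tau~.
\end{equation}
\end{lemma}
\begin{proof}
Suppose that $\max_j\Lambda_j(t)\le\tau$. Since $w_i^{(t)}=w_i^{(0)}+u_i\sum_jy_ja_{ij}(t)x_j$, property (a) gives \eqref{eq:z} up to time $t$.

Consider the margin $y_jN_t(x_j)=\frac1m\sum_is_iy_j\sigma(z_{ij}(t))$. Replacing each $z_{ij}(t)$ by $z_{ij}(0)+s_iy_ja_{ij}(t)$ changes it by at most $\chi\tau\le1$. After this replacement, each term of the sum exceeds its initial value by an amount in $[0,\Lambda_j(t)]$, since $\sigma$ is monotone and $1$-Lipschitz. By \eqref{eq:z}, the neurons in (c) with $s_i=y_j$ are active on $x_j$ throughout, so for them the amount is exactly $\Lambda_j(t)$. Therefore
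\begin{equation}\label{eq:margin}
\Lambda_j(t)/5-M-1\le y_jN_t(x_j)\le\Lambda_j(t)+M+1~,
\end{equation}
and the same holds at all earlier times.

We now show that $\Lambda_j(t+1)\le\tau$ if $t<T$. At a step $t'\le t$ with $\Lambda_j(t')\ge\tau-2$, the margin is at least $b\log d$ by \eqref{eq:margin}, so $|c_j^{(t')}|\le\eta d^{-b}$. These steps contribute at most $\eta Td^{-b}\le1$ in total. The other steps form an initial segment, and they contribute at most $\tau-2+\eta\le\tau-1$. By induction, $\Lambda_j(T)\le\tau$, and \eqref{eq:z} and \eqref{eq:margin} hold for all $t\le T$.

Finally, the upper bound in \eqref{eq:margin} gives $\Lambda_j(T)\ge\frac12\eta Te^{-\Lambda_j(T)-M-1}$. Since $\eta T\ge d^{1/b}$, this forces $\Lambda_j(T)\ge\frac1{2b}\log d$. The lower bound in \eqref{eq:margin} is then positive at time $T$.
\end{proof}

This proves the claim about classification in Theorem~\ref{thm:main}.

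\subsection{Proof of Theorem~\ref{thm:main}, Part 1}

Let $\nu:=1/d$. We generate the inputs by drawing independent centers $\bar x_j\sim\Ncal(0,\frac{1-\nu^2}dI_d)$, and then $x_j\sim\Ncal(\bar x_j,\frac{\nu^2}dI_d)$. With probability $1-O(1/d)$ we have $\norm{x_j-\bar x_j}\le\epsilon/2$ for all $j$. By (a) and Lemma~\ref{lem:dynamics}, the event $\Ecal$ holds with $\kappa=2$ with probability $1-O(1/d)$. The bounds on $m$ imply that $q=\lceil48\tau\sqrt m/\beta\rceil$ satisfies
\[
\log^3d\le q\le300b\sqrt{c_1}\,d/\log d\qquad\text{and}\qquad q\le\min\{m,d-2n\}~.
\]

Fix the coins. Let $B(\bar X)$ be the set of matrices $W$ with the following property: for some $y\in\{\pm1\}^n$, when the attack is run on $(W,y)$, at least $\epsilon n$ centers satisfy $|\inner{\hat x,\bar x_j}|\ge\epsilon/2$ for some output $\hat x$. If the attack succeeds and all inputs are within $\epsilon/2$ of their centers, then $W_T\in B(\bar X)$.

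For fixed $W$ and $y$, each center satisfies this condition independently, with probability at most $e^{\epsilon^2d/16}\cdot2e^{-\epsilon^2d/8}$. Since $W_0$ is independent of $\bar X$, a union bound over $y$ and over subsets of $[n]$ gives
\[
\Pr[W_0\in B(\bar X)]\le4^n\big(2e^{-\epsilon^2d/16}\big)^{\epsilon n}\le8^ne^{-\epsilon^3nd/16}~.
\]
We apply Theorem~\ref{thm:leak} conditionally on $\bar X$, and average using Jensen's inequality. As $md/\nu\le d^4$,
\[
\Pr[W_T\in B(\bar X),\ \Ecal]\le d^{4Cnq}\,8^{n/2}e^{-\epsilon^3nd/32}+2ne^{-q/2}~.
\]
For small enough $c_1$, the first term is at most $e^{-\epsilon^3nd/64}$, and the second is $O(1/d)$. \qed

\subsection{Proof of Theorem~\ref{thm:main}, Part 2}

We analyze the attack of Section~\ref{sec:attack}. Condition on inputs that satisfy (a), and set
\[
\mu:=\sqrt m/\beta\ge\sqrt{C_1}\,d\log d~,\qquad R:=2\tau/\sqrt m~,\qquad\delta:=16nR/\beta~.
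\]
Since $\beta\sqrt m=\beta^2\mu\ge\sqrt{C_1d}\,\log d$, we have $\delta=o(1)$. The concentration bounds below are over the i.i.d.\ pairs $(s_i,w_i^{(0)})$, and we intersect the resulting events with (b) and (c).

\paragraph{Every input is flagged.}
Fix $j$ and a neuron with $s_i=y_j$. If $z_{ij}(0)>\chi\tau$, then by \eqref{eq:z} it is always active on $x_j$, and $z_{ij}(T)\ge\Lambda_j(T)>2\norm{x_j}$. If $z_{ij}(0)<-\chi\tau$, then by \eqref{eq:z} and induction it is never active on $x_j$, and $z_{ij}(T)<0$. So only neurons with $|z_{ij}(0)|\le\chi\tau$ can be counted in $Z_{y_j}(x_j/\norm{x_j})$. Their expected number is $O(\chi\tau\mu)=o(\mu)$. By (F4), it is at most $\mu/100$ for all $j$, except with probability $n2^{-\mu/100}$.

\paragraph{Distant directions are not flagged.}
Call a unit vector $v$ \emph{distant} if the sine of its angle with every $x_j$ is at least $\delta$. For $\Lambda\in[-\tau,\tau]^n$ define
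\[
\psi_\Lambda(w):=\frac1{\sqrt m}\sum_j\Lambda_j\one[\inner{w,x_j}>0]\,x_j~,
\]
\[
E(\Lambda,v):=\Big\{w:\ \min_j|\inner{w,x_j}|>R,\ \ 1\le\sqrt m\,\inner{w+\psi_\Lambda(w),v}\le2\Big\}~.
\]
By (a), we have $|\inner{\psi_\Lambda(w),x_j}|\le R$. By \eqref{eq:z}, no pre-activation moves by more than $R$ during training. So a neuron with $s_i=s$ and $\min_j|\inner{w_i^{(0)},x_j}|>R$ keeps its activation pattern, and it ends at $w_i^{(0)}+\psi_\Lambda(w_i^{(0)})$, where $\Lambda_j=sy_j\Lambda_j(T)$. For this $\Lambda$,
\begin{equation}\label{eq:count}
Z_s(v)\ge\big|\{i:\ s_i=s,\ w_i^{(0)}\in E(\Lambda,v)\}\big|~.
\end{equation}
Since $\Lambda$ depends on the initialization, we bound the right-hand side uniformly in $\Lambda$.

Fix $\Lambda$ and a distant $v$, and let $w\sim\Ncal(0,\beta^2I_d)$. The slab $1\le\sqrt m\inner{w,v}\le2$ has probability $(1+o(1))/(\beta\sqrt{2\pi m})$. Given any value of $\inner{w,v}$ in the slab, each $\inner{w,x_j}$ is Gaussian, with mean of magnitude at most $\beta$ and standard deviation in $[\beta\delta/2,2\beta]$. Let $E'$ be the part of the slab on which
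\[
\min_j|\inner{w,x_j}|>2R\qquad\text{and}\qquad\sum_j|\inner{w,x_j}|\le12\beta n~.
\]
The first condition fails with conditional probability at most $4nR/(\beta\delta)=\frac14$. The second fails with conditional probability at most $\frac14$, by Markov's inequality. So $E'$ has at least half the probability of the slab.

On $E'$, the map $w\mapsto w-\psi_\Lambda(w)$ preserves the activation pattern and is a translation for each pattern. It is therefore injective and volume preserving, and its image lies in $E(\Lambda,v)$. On $E'$ we also have $|\inner{w,\psi_\Lambda(w)}|\le\delta\beta^2$ and $\norm{\psi_\Lambda(w)}\le\delta\beta$, so the map changes the Gaussian density by a factor of $1+o(1)$. We conclude that
\[
m\cdot\Pr[s_i=s,\ w_i^{(0)}\in E(\Lambda,v)]\ge\frac{1-o(1)}{4\sqrt{2\pi}}\,\mu\ge0.09\mu~.
\]

The parameters $\Lambda$ and $v$ enter $E(\Lambda,v)$ through two linear inequalities in the feature vector $(w,(\one[\inner{w,x_j}>0])_j)\in\R^{d+n}$. Hence these events, over all $s$, $\Lambda$ and $v$, form a class of VC dimension $O(d)$. By (F5) and \eqref{eq:count}, except with probability $1/d$, all distant $v$ and both signs $s$ satisfy
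\[
Z_s(v)\ge0.045\mu-Cd\log m>\mu/100~.
\]
The last inequality holds for large enough $C_1$, since $m\le\mu^2$ and $\mu\ge\sqrt{C_1}\,d\log d$.

\paragraph{The output.}
Every flagged vector is thus within $2\delta$ of one of the $2n$ points $\pm x_j/\norm{x_j}$. By (a), these points have pairwise distances at least $1$. The output contains at most one vector near each of them. Since $x_j/\norm{x_j}$ is flagged, maximality implies that the output contains a vector within $1/2$ of it, and hence within $2\delta=384\,b\,n\log d/(\beta\sqrt m)$ of it. \qed

\section{Proofs for Section~\ref{sec:scale}}\label{app:scale}

\begin{proof}[Proof of Theorem~\ref{thm:spectral}]
We use the notation of Appendix~\ref{app:narrow}. Since $r=1$, equation \eqref{eq:gram} gives $\hat W\hat W^\top=gg^\top+\beta_T^2ZZ^\top$. By (F3), with probability at least $1-2e^{-\epsilon^2\ell/2}$, the eigenvalues of $ZZ^\top/\ell$ lie in $[1-\delta,1+\delta]$, where $\delta=C(\sqrt{m/\ell}+\epsilon)$. We may assume that $\delta\le1/2$, as otherwise the claim is trivial.

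Let $s$ be the top singular value of $\hat W$, and let $\hat u$ be the unit vector with $\hat W^\top\hat u=s\hat v$. Then
\[
s^2=\inner{\hat u,g}^2+\beta_T^2\norm{Z^\top\hat u}^2\qquad\text{and}\qquad s^2\ge\beta_T^2\ell\,(\theta^2+1-\delta)~.
\]
Since $\inner{\hat v,v}=\inner{\hat u,g}/s$, we obtain
\[
\inner{\hat v,v}^2=1-\frac{\beta_T^2\norm{Z^\top\hat u}^2}{s^2}\ge1-\frac{1+\delta}{\theta^2+1-\delta}\ge\frac{\theta^2}{1+\theta^2}-4\delta~.\qedhere
\]
\end{proof}

\end{document}
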